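# A Short Proof of Safety from Matrix Relative Degree: Forward Invariance via a Minimum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order matrix control barrier functions keep a state-dependent matrix positive semidefinite when the input appears only in a higher derivative of that matrix. For smooth control-affine systems with unconstrained inputs, Gessow, Ong, Ames, and Lopez proved that a relative degree condition near the safe states where the last barrier matrix is singular gives an optimal-decay barrier function and a continuous safe feedback. This paper gives a short, self-contained proof of their theorem. Forward invariance, for as long as solutions exist, follows from a single minimization over time, barrier level, and direction. The proof uses no comparison lemma, nonsmooth analysis, Schur complement, or parametric optimization, and the feedback it produces is smooth and globally defined. We also recover their theorems on safety filters and well-posed sets.

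## I. Introduction

Control barrier functions (CBFs) turn a state constraint into a pointwise condition on the input [1]. High-order CBFs cover constraints that the input reaches only after several differentiations [2], and optimal-decay CBFs let the controller choose how fast the safety margin may shrink [3]. Matrix CBFs replace the scalar inequality with a semidefinite one [4].

Gessow, Ong, Ames, and Lopez [5] combined these three ideas. Their main result [5, Thm. 4] says that control authority over the kernel of the last matrix in the high-order construction is enough for safety. Its proof has three parts. Feasibility is shown in three cases, the last by a Schur complement. The feedback is then the solution of a semidefinite program (SDP), whose continuity rests on lower semicontinuity of set-valued maps and a minimal selection theorem [4, Thm. 1]. Finally, a matrix comparison argument is applied once per level. That argument is elementary for linear class-$\mathcal K$ functions [4, Prop. 1]. For general ones it uses generalized gradients of eigenvalues, a nonsmooth chain rule, and the scalar comparison lemma [4, Props. 2 and 6].

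Related work takes the same route. The later paper [6] treats first-order constraints with a matrix-valued decay variable. It uses block decompositions for feasibility, and refers to [4], [5] for comparison and continuity. The sampled-data result [7, Thm. 3] uses linear class-$\mathcal K$ functions and also proceeds level by level.

In this work, we prove invariance for all levels at once by examining the worst exponentially discounted violation along a trajectory. The direction of that violation is automatically an eigenvector. The next level, being no worse, then forces the discounted violation to have been larger a moment earlier. No eigenvalue is differentiated. We also replace the three feasibility cases with one limit, and remove the SDP from the proof by averaging constant inputs.

The ingredients are classical. Testing a matrix inequality on an extremal eigenvector is the idea of Hamilton's tensor maximum principle [8, Sec. 9]. The exponential weight and the choice of a worst component are standard for weakly coupled systems [9]. The limit is a variant of the textbook compactness proof of Finsler's lemma [10], [11, Sec. 3.2]. The averaging is Artstein's [12], and appears for matrix barriers in [4, Prop. 3] and [5, Thm. 2]. Our contribution is to combine these ideas into a direct proof, with each argument written out.

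## II. Preliminaries

### A. Notation

We write $[r]=\{1,\dots,r\}$, and $\mathbb S^p$ for the real symmetric $p\times p$ matrices. Lie derivatives of matrices are taken entrywise. The class $\mathcal K^e$ consists of the continuous, strictly increasing functions $\alpha:\mathbb R\to\mathbb R$ with $\alpha(0)=0$. Such a function acts on $A\in\mathbb S^p$ spectrally:
$$Av=\lambda v\quad\Longrightarrow\quad \alpha(A)v=\alpha(\lambda)v.$$
We use the standard facts that $A\mapsto\alpha(A)$ is continuous, and that it is smooth when $\alpha$ is smooth.

### B. High-Order Matrix CBFs

Consider the system
$$\dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $f$ and the $g_j$ smooth. Given a smooth $H:\mathbb R^n\to\mathbb S^p$ and $\alpha_1,\dots,\alpha_{r-1}\in\mathcal K^e$, set
$$\Psi_1=H,\qquad \Psi_{i+1}=L_f\Psi_i+\alpha_i(\Psi_i),\quad i\in[r-1]. \tag{2}$$
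As in [5], $r$ is the first level whose derivative involves the input, so
$$L_{g_j}\Psi_i\equiv0\qquad\text{for all } i<r,\ j\in[m]. \tag{3}$$
We take $\alpha_1,\dots,\alpha_{r-1}$ smooth, as [5] does for the scalar recursion on which (2) is modeled. Remark 1 shows that it is enough for the $\Psi_i$ to be continuously differentiable.

The safe set is the closed set
$$\mathcal C=\{x \mid \Psi_i(x)\succeq0\text{ for all }i\in[r]\}.$$
It is *forward invariant* under a feedback if every closed-loop solution starting in $\mathcal C$ stays there for as long as it exists. (The hypotheses of [5] cannot exclude finite escape, since one may append a state $\dot y=y^2$ that $H$ ignores.)

Given a further function $\alpha_r\in\mathcal K^e$, not necessarily smooth, define
$$M(x,u,\omega)=L_f\Psi_r(x)+\sum_{j=1}^mL_{g_j}\Psi_r(x)u_j+\omega\,\alpha_r(\Psi_r(x)).$$
This matrix is continuous in all its arguments and affine in $z=(u,\omega)$.

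**Definition 1** (cf. [5])**.** The function $H$ is an *optimal-decay high-order matrix CBF* (OD-HOMCBF) if, for some $\alpha_r\in\mathcal K^e$, every $x\in\mathcal C$ admits $u\in\mathbb R^m$ and $\omega\ge0$ with $M(x,u,\omega)\succ0$. It is a *HOMCBF* if one can always take $\omega=1$.

## III. Forward Invariance

We first show that enforcing $M\succeq0$ near $\mathcal C$ protects every level of (2).

**Theorem 1.** *Consider (1)–(3) and any $\alpha_r\in\mathcal K^e$. Let $k$ be a continuous feedback and $\theta$ a nonnegative function such that*
$$M(x,k(x),\theta(x))\succeq0 \tag{4}$$
*on an open set $\mathcal E\supseteq\mathcal C$. Then $\mathcal C$ is forward invariant under $u=k(x)$.*

*Proof.* Suppose a solution starts in $\mathcal C$ and leaves it. Stopping soon after its first exit gives $T>0$ with $x([0,T])\subseteq\mathcal E$ and $x(T)\notin\mathcal C$. By compactness, some triple $(t,i,v)$ minimizes
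$$e^{-t}\,v^\top\Psi_i(x(t))\,v\qquad\text{over } t\in[0,T],\quad i\in[r],\quad \|v\|=1.$$
The minimum is negative, so $t>0$ and $\lambda:=v^\top\Psi_i(x(t))v<0$. Evaluate all matrices at this time, and let a dot denote the derivative along the solution.

Minimality in $t$ makes the left derivative nonpositive, that is,
$$v^\top\dot\Psi_iv\le\lambda. \tag{5}$$
Minimality in $v$ gives $\Psi_iv=\lambda v$, so $v^\top\alpha_i(\Psi_i)v=\alpha_i(\lambda)<0$. Minimality in $i$ gives $v^\top\Psi_{i+1}v\ge\lambda$ if $i<r$. Hence, by (2)–(4),
$$
\begin{aligned}
v^\top\dot\Psi_iv&=v^\top\Psi_{i+1}v-\alpha_i(\lambda)>\lambda &&\text{if } i<r,\\
v^\top\dot\Psi_iv&\ge-\theta(x(t))\,\alpha_r(\lambda)\ge0>\lambda &&\text{if } i=r.
\end{aligned}
$$
Both contradict (5). ∎

The proof differentiates only the quadratic form of a fixed vector, so repeated eigenvalues need no attention. It uses only the sign of $\alpha_i$ on the negative axis, and it does not require solutions to be unique.

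## IV. Matrix Relative Degree

To find a feedback satisfying (4), we need the input to act on the kernel of $\Psi_r$. The following notion provides this.

**Definition 2** (cf. [5])**.** The function $H$ has *matrix relative degree* $r$ at $x$ if:

1. $L_{g_j}L_f^{\ell}H(x)=0$ for all $j\in[m]$ and $0\le\ell\le r-2$;
2. for some $u\in\mathbb R^m$, the quadratic form of $\sum_jL_{g_j}L_f^{r-1}H(x)u_j$ is positive definite on the eigenspace of the smallest eigenvalue of $\Psi_r(x)$.

Definition 2 involves derivatives of $H$, whereas $M$ involves derivatives of $\Psi_r$. The identity linking them is used in [5] without a separate proof. We include one for completeness.

**Lemma 1.** *Under (2) and (3), $L_{g_j}\Psi_r=L_{g_j}L_f^{r-1}H$ for all $j\in[m]$.*

*Proof.* For each $i\in[r]$ there is a smooth map $F_i$ with
$$L_f^{i-1}H=\Psi_i+F_i(\Psi_1,\dots,\Psi_{i-1}).$$
Indeed, $F_1=0$, and one passes from $i$ to $i+1$ by applying $L_f$ and substituting $L_f\Psi_\ell=\Psi_{\ell+1}-\alpha_\ell(\Psi_\ell)$ for $\ell\le i$. Now take $i=r$ and apply $L_{g_j}$. The last term contributes nothing, by (3) and the chain rule. ∎

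## V. Optimal Decay HOMCBF

We can now prove the main theorem.

**Theorem 2** (cf. [5, Thm. 4])**.** *Consider (1)–(3). Suppose $H$ has matrix relative degree $r$ at every $x\in\mathcal C$ with $\lambda_{\min}(\Psi_r(x))=0$. Then $H$ is an OD-HOMCBF, with any choice of $\alpha_r\in\mathcal K^e$. Moreover, there is a smooth feedback $k:\mathbb R^n\to\mathbb R^m$ that renders $\mathcal C$ forward invariant.*

*Proof.* Fix $x\in\mathcal C$, and put $A=L_f\Psi_r(x)$ and $P=\alpha_r(\Psi_r(x))$. Then $P\succeq0$ and $\ker P=\ker\Psi_r(x)$. By the hypothesis and Lemma 1, there is a $u$ such that $B=\sum_jL_{g_j}\Psi_r(x)u_j$ satisfies $v^\top Bv>0$ for all nonzero $v\in\ker P$. (This is vacuous if the kernel is trivial.)

We claim that $M(x,su,s^2)=A+sB+s^2P$ is positive definite for some $s\in\mathbb N$. Otherwise there are unit vectors $v_s$ with
$$v_s^\top(A+sB+s^2P)v_s\le0,\qquad s=1,2,\dots,$$
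and a subsequence converges to a unit vector $v$. Dividing by $s^2$ and passing to the limit gives $v^\top Pv\le0$, so $v\in\ker P$. Dropping the nonnegative term $s^2v_s^\top Pv_s$ and dividing by $s$ instead gives $v^\top Bv\le0$, a contradiction. Thus $H$ is an OD-HOMCBF.

Consequently, the open sets $\mathcal U_z=\{x\mid M(x,z)\succ0\}$, for $z\in\mathbb R^m\times\mathbb R_{\ge0}$, cover $\mathcal C$. Add $\mathbb R^n\setminus\mathcal C$ to obtain a cover of $\mathbb R^n$, and take a subordinate smooth, locally finite partition of unity $\{\rho_\ell\}$. If $\operatorname{supp}\rho_\ell$ meets $\mathcal C$, choose $z_\ell$ with $\operatorname{supp}\rho_\ell\subseteq\mathcal U_{z_\ell}$. Otherwise put $z_\ell=0$. Then $(k,\theta)=\sum_\ell\rho_\ell z_\ell$ is smooth and $\theta\ge0$. Since $M$ is affine in $z$,
$$M(x,k(x),\theta(x))=\sum_\ell\rho_\ell(x)M(x,z_\ell)\succ0\qquad\text{for all } x\in\mathcal C.$$
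By continuity, this inequality holds on an open set containing $\mathcal C$, and Theorem 1 applies. ∎

Theorem 2 contains [5, Thm. 4], which assumes the relative degree on a neighborhood of the same points and asserts a continuous feedback. The Schur complement in [5] also yields an explicit admissible value of $\omega$. That value is not part of the theorem, and our argument does not compute it.

**Remark 1** (Nonsmooth class-$\mathcal K$ functions)**.** Smoothness of $\alpha_1,\dots,\alpha_{r-1}$ can be replaced by continuous differentiability of the $\Psi_i$. Only Lemma 1 needs another argument. We show by induction on $q\in[r]$ that, for every smooth vector field $X$,
$$L_X\Psi_i\equiv0\ \text{ for all } i<q\quad\Longrightarrow\quad L_X\Psi_q=L_XL_f^{q-1}H.$$
The case $q=1$ is trivial. For $q>1$, let $\phi_s$ be the local flow of $X$, and put $f_s=(D\phi_s)^{-1}(f\circ\phi_s)$ and $Y=\partial_sf_s|_{s=0}=[X,f]$. For $i<q$ we have $\Psi_i\circ\phi_s=\Psi_i$, so
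$$\Psi_{i+1}\circ\phi_s=L_{f_s}\Psi_i+\alpha_i(\Psi_i).$$
Differentiating at $s=0$ gives $L_X\Psi_{i+1}=L_Y\Psi_i$. The case $q-1$ therefore applies to both $X$ and $Y$. For $X$ it gives $L_XL_f^{q-2}H\equiv0$, and for $Y$ it then gives
$$L_X\Psi_q=L_Y\Psi_{q-1}=(L_XL_f-L_fL_X)L_f^{q-2}H=L_XL_f^{q-1}H.$$
Taking $X=g_j$ and $q=r$ yields Lemma 1.

## VI. Application to Safety Filters and Well-Posedness

The proof of the main theorem is complete. We now recover the other three theorems of [5].

### A. Safety Filters

In practice the feedback is computed by an SDP. Let $k_{\rm nom}$ be a continuous nominal controller, let $p_\omega>0$ and $\theta_d\ge0$, and set
$$J(x,z)=\|u-k_{\rm nom}(x)\|^2+p_\omega(\omega-\theta_d)^2.$$

**Proposition 1.** *Consider (1)–(3). Suppose either that $H$ is an OD-HOMCBF and $\mathcal Z=\mathbb R^m\times[\theta_d,\infty)$, or that $H$ is a HOMCBF and $\mathcal Z=\mathbb R^m\times\{1\}$. With $\alpha_r$ as in Definition 1, the filter*
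$$(k(x),\theta(x))=\operatorname*{arg\,min}_{z\in\mathcal Z}\ J(x,z)\quad\text{s.t.}\quad M(x,z)\succeq0$$
*is well defined and continuous on an open neighborhood of $\mathcal C$, and renders $\mathcal C$ forward invariant.*

*Proof.* The set $\mathcal E$ of states at which some $z\in\mathcal Z$ gives $M\succ0$ is open. It contains $\mathcal C$, because on $\mathcal C$ increasing $\omega$ preserves $M\succ0$. On $\mathcal E$ the feasible set is nonempty, closed, and convex. Since $J$ is strictly convex and coercive in $z$, there is a unique minimizer.

Let $x_\ell\to x$ in $\mathcal E$, with minimizers $z_\ell$ and $z$, and choose $z^\circ\in\mathcal Z$ with $M(x,z^\circ)\succ0$. For $\varepsilon\in(0,1)$, the point $w=(1-\varepsilon)z+\varepsilon z^\circ$ satisfies $M(x,w)\succ0$, so it is feasible at $x_\ell$ for large $\ell$. Comparing costs and then letting $\varepsilon\to0$ gives
$$\limsup_\ell J(x_\ell,z_\ell)\le J(x,z).$$
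Hence $(z_\ell)$ is bounded, and each of its cluster points is feasible and optimal at $x$. By uniqueness, $z_\ell\to z$. Theorem 1 now gives invariance. ∎

Theorem 1 and Proposition 1 together give [5, Thms. 1 and 3]. In particular, the optimal-decay filter of [5] is safe under the hypothesis of Theorem 2.

### B. Well-Posed Sets

**Corollary 1** (cf. [5, Thm. 2])**.** *Let $\Psi:\mathbb R^n\to\mathbb S^p$ be continuously differentiable. Suppose that, whenever $\lambda_{\min}(\Psi(x))=0$, some $u\in\mathbb R^n$ makes $\sum_j\frac{\partial\Psi}{\partial x_j}(x)u_j$ positive definite on $\ker\Psi(x)$. Then a smooth feedback renders $\{x\mid\Psi(x)\succeq0\}$ forward invariant for $\dot x=u$.*

*Proof.* Apply Theorem 2 to $\dot x=u$ with $r=1$ and $H=\Psi$. For $r=1$, Lemma 1 is trivial, and the proofs of Theorems 1 and 2 use only one continuous derivative of $H$. ∎

This avoids the perturbation theory of spectral projectors used for that result in [5].

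## VII. Conclusion

We gave a direct proof that, for smooth control-affine systems with unconstrained inputs, matrix relative degree at the safe states where $\Psi_r$ is singular yields an OD-HOMCBF and a smooth safe feedback. One limit gives feasibility, one average gives the feedback, and one minimization gives invariance of all levels together. The feasibility step scales the input without bound, so input constraints would require a stronger hypothesis.
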